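# Minimum-Entropy Confounders Recover Two-Stage Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

The graph-specific conditional common entropy of Jiang & Kocaoglu (2024) is the least entropy of a confounder that makes the data compatible with the instrumental variable (IV) graph. We ask which causal effect results from adjusting for a confounder that attains it. We answer this for jointly Gaussian data, with no restriction on the causal mechanisms. A confounder of finite entropy exists if and only if the classical overidentifying restrictions hold. When they hold and the outcome or the treatment is scalar, every minimum-entropy confounder gives the interventional distribution of two-stage least squares. An entropy excess of $\delta$ changes that distribution by $O(\delta^{1/4})$. The conclusion extends to nonlinear models with additive Gaussian errors, and can fail for other errors. If entropy is relaxed to mutual information, the weakest confounder identifies the effect exactly when the endogeneity has rank at most two.

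## 1. Introduction

Instrumental variables are usually applied to continuous treatments through a linear model. The effect is estimated by two-stage least squares (2SLS), and the instruments are checked with the test of Sargan (1958). The graph alone justifies neither step. In fact, it has no testable implications when the treatment is continuous (Pearl, 1995; Gunsilius, 2021).

Jiang & Kocaoglu (2024) restrict the confounder and leave the mechanisms free. For discrete data, they define $\mathrm{CCE}_{\mathcal{IV}}$ as the least confounder entropy under which a candidate instrument is valid. They reject the instrument when this value exceeds a given budget.

Their optimization also produces a confounder, which their test does not use. Adjusting for it gives a causal effect. There is no evident reason for that effect to be meaningful or unique. Even for two Gaussian variables, the minimum-entropy common cause is unknown, and the known finite-entropy constructions are countable mixtures unlike any linear model.

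We show that the effect can be determined without finding the minimizer. Our contributions are the following.

- For Gaussian data, $\mathrm{CCE}_{\mathcal{IV}}$ is finite exactly when Sargan's restrictions hold. It then equals the common entropy of the two structural errors (Theorem 4.1). The same formula holds for nonlinear additive models with arbitrary errors and a large-support instrument (Theorem 3.3).
- For a scalar outcome or treatment, all minimum-entropy confounders give the 2SLS interventional distribution, and the conclusion is stable (Theorem 4.2). Gaussianity of the errors cannot be dropped (Proposition 4.4).
- Under a mutual information budget, we find the exact order of the remaining ambiguity in every dimension. Stein's phenomenon destroys identification from rank three onward (Theorem 4.5).

## 2. Backgrounds

**Notations** Logarithms are natural. We write $D$ for relative entropy, $\mathrm{TV}$ for total variation distance, and $H_b$ for binary entropy. Pinsker's inequality is $2\,\mathrm{TV}^2\le D$. We set $H(U)=\infty$ unless $U$ is countably valued. The positive constants $c,C$ may change from line to line. Observed variables take values in Euclidean spaces.

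**Common Entropy** A *separator* of $(S,T)$ is a variable $W$ with $S\perp\!\!\!\perp T\mid W$. The common entropy $\mathrm{CE}(S;T)$ is the infimum of $H(W)$ over separators (Kumar et al., 2014). It cannot increase when $S$ and $T$ are each replaced by a function of themselves. Let $G(\rho)$ be its value for a bivariate Gaussian with correlation $\rho\in[0,1)$. Wyner's common information (Xu et al., 2016) and the construction of Li & El Gamal (2017) give

$$\tfrac12\log\frac{1+\rho}{1-\rho}\;\le\; G(\rho)\;\le\;\tfrac12\log\frac1{1-\rho^2}+24\log 2. \tag{1}$$

**IV Representations** A *representation* of $P(Z,X,Y)$ consists of a standard Borel variable $U\perp\!\!\!\perp Z$ and kernels $P(dx\mid z,u)$ and $K(dy\mid x,u)$ that generate $P$. The kernels are arbitrary. The distribution of $Y$ under $do(X=x)$ is

$$Q_x=\int K(\cdot\mid x,u)\,P(du).$$

The quantity $\mathrm{CCE}_{\mathcal{IV}}$ is the infimum of $H(U)$ over representations. Dropping the requirement $U\perp\!\!\!\perp Z$ gives the plain conditional common entropy $\mathrm{CCE}(Z;Y|X)$.

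If $\pi\ll P_Z$, the same confounder and kernels represent $P_\pi=\pi(dz)P(dx,dy\mid z)$, with the same $Q$. We call this *reweighting* and mark the resulting quantities with a subscript $\pi$.

**Gaussian Data** By Gaussian data we mean a centered nondegenerate Gaussian vector $(Z,X,Y)\in\mathbb R^p\times\mathbb R^d\times\mathbb R^k$. Write $\mathbb E[X|Z]=\Pi Z$, $\mathbb E[Y|Z]=\Gamma Z$ and $V=X-\Pi Z$. The IV moment equations for a matrix $B$ are

$$\mathrm{Cov}(Z,\,Y-BX)=0,\qquad\text{equivalently}\qquad B\Pi=\Gamma. \tag{2}$$

Their solvability is the hypothesis of Sargan's test. When they are solvable, let $B^*$ be the solution minimizing $\mathbb E|Y-BX|^2$. If $\Pi$ has rank $d$, the solution is unique and is the population 2SLS coefficient. We do not need this rank condition. Put

$$\varepsilon=Y-B^*X,\qquad Q_x^*=\mathrm{law}(B^*x+\varepsilon).$$

The *endogeneity rank* is $r=\operatorname{rank}\mathrm{Cov}(V,\varepsilon)\le\min(d,k)$. Let $\rho_1,\dots,\rho_r\in(0,1)$ be the nonzero canonical correlations of $V$ and $\varepsilon$. With $\mu$ the observed density of $X$, we measure the distance from the 2SLS answer by

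$$\mathrm{Err}(Q)=\Big(\int \mathrm{TV}(Q_x,Q^*_x)^2\,\mu(x)\,dx\Big)^{1/2}.$$

## 3. Conditional Common Entropy with Continuous Treatments

### 3.1. General Properties

**Lemma 3.1.** *Common entropy is lower semicontinuous under weak convergence of the joint law. When finite, it is attained.*

The next lemma splits the entropy of a confounder into two parts. One is needed to explain the dependence between $Z$ and $Y$ given $X$. Only the remainder can separate the interventional distribution from the conditional one.

**Lemma 3.2.** *Take any representation and any $\pi\ll P_Z$, and let $D_\pi=\mathbb E_\pi D\big(P_\pi(Y|X)\,\|\,Q_X\big)$. Then*

$$\int \mathrm{CE}_\pi(Z;Y\mid X=x)\,P_\pi(dx)+D_\pi\le H(U), \tag{3}$$

$$I_\pi(Z;Y|X)+D_\pi\le I_\pi(U;X|Z)\le H(U). \tag{4}$$

Since $H(U)$ does not depend on $\pi$, we may choose $\pi$ to make the first term of (3) large.

### 3.2. Additive Errors

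**Theorem 3.3.** *Suppose the observed law is that of*

$$X=f(Z)+V,\qquad Y=h(X)+\varepsilon,\qquad (V,\varepsilon)\perp\!\!\!\perp Z,$$

*where $f,h$ are measurable and $f(Z)$ has a positive density on $\mathbb R^d$. Then $\mathrm{CCE}_{\mathcal{IV}}=\mathrm{CE}(V;\varepsilon)$. If this value is finite and a representation has $H(U)\le \mathrm{CCE}_{\mathcal{IV}}+\delta$, then*

$$\limsup_{n\to\infty}\frac1{(2n)^d}\int_{[-n,n]^d}\mathrm{TV}\big(Q_x,\mathrm{law}(h(x)+\varepsilon)\big)^2dx\le\frac\delta2 .$$

Additivity describes only the observed law. The competing representations need not be additive. However, the last bound says nothing about any bounded set of treatments. For that we need a finer property of Gaussian common entropy.

### 3.3. Regularity of Gaussian Common Entropy

Fix $\rho\in[0,1)$ and $\sigma=\sqrt{1-\rho^2}$. Let $N$ be standard normal and independent of a real variable $S$. Constants in this subsection depend only on $\rho$.

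**Lemma 3.4.** *For every law of $S$,* $\ \mathrm{CE}(S;\rho S+\sigma N)\le C+\frac12\log(1+\mathbb ES^2)$.

**Proposition 3.5.** *Let $g(s)=\mathrm{CE}(S;\rho S+\sigma N)$ for $S\sim\mathcal N(0,1-s)$. Then $g(s)\ge G(\rho)-Cs$ for $0\le s\le 1/4$.*

The proof shows that the expected code length of an optimal separator, given $S$, has an exponential tail. This follows from optimality alone, so the separator need not be known.

## 4. Application to the Gaussian IV Graph

### 4.1. Instrumental Variable Verification

**Theorem 4.1.** *For Gaussian data,*

$$\mathrm{CCE}_{\mathcal{IV}}=\begin{cases}\mathrm{CE}(V;\varepsilon)<\infty&\text{if (2) is solvable,}\\ \infty&\text{otherwise.}\end{cases}$$

*In the first case the infimum is attained.*

Thus Sargan's restrictions follow from finite confounder entropy, with no numerical budget and no assumption on the mechanisms. The requirement $U\perp\!\!\!\perp Z$ is essential. The plain $\mathrm{CCE}(Z;Y|X)$ is finite for all Gaussian data, by Lemma 3.4 applied to the canonical pairs of the residuals of $Z$ and $Y$ given $X$.

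### 4.2. Identifying the Causal Effect

We now state the main result. The condition $r\le1$ holds whenever $Y$ or $X$ is scalar. We then write $\rho=\rho_1$, or $\rho=0$ if $r=0$, so that $\mathrm{CCE}_{\mathcal{IV}}=G(\rho)$.

**Theorem 4.2.** *Consider Gaussian data for which (2) is solvable and $r\le1$. There are $c,C>0$, depending only on $\rho$, such that the following hold.*

1. *For $\delta\ge0$, every representation with $H(U)\le\mathrm{CCE}_{\mathcal{IV}}+\delta$ has $\mathrm{Err}(Q)\le C\delta^{1/4}$. In particular, every minimum-entropy representation has $Q_x=Q^*_x$ for almost every $x$.*
2. *For $0<\delta\le1/4$, some representation with $H(U)\le\mathrm{CCE}_{\mathcal{IV}}+\delta$ has $\mathrm{TV}(Q_x,Q_x^*)\ge c\,\delta/\log(1/\delta)$ for every $x$.*

The weak confounding assumption $H(U)\le\theta$ therefore has three regimes. It is refuted for $\theta<G(\rho)$, identifies the 2SLS answer for $\theta=G(\rho)$, and gives only partial identification for $\theta>G(\rho)$.

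**Corollary 4.3.** *In Theorem 3.3, suppose that $(V,\varepsilon)$ is a centered nondegenerate Gaussian and that $X$ or $Y$ is scalar. Then every minimum-entropy representation has $Q_x=\mathrm{law}(h(x)+\varepsilon)$ for almost every $x$.*

So the functions $f$ and $h$ may be nonlinear. The error law does matter.

**Proposition 4.4.** *Let $Z\sim\mathcal N(0,1)$, $X=Z+V$ and $Y=\varepsilon$, where $(V,\varepsilon)$ is independent of $Z$ and uniform on $\{(0,0),(0,1),(1,1)\}$. There are two minimum-entropy representations for which $Q_x(\{1\})$ equals $2/3$ and $1/3$, respectively, for all $x\in[0,1)$.*

### 4.3. Relaxing Entropy to Mutual Information

To compute causal bounds, Jiang & Kocaoglu (2024) relax $H(U)\le\theta$ to $I(Y_x;X|Z=z)\le\theta$ for each $z$. We study the intermediate constraint

$$\mathcal I(U):=\operatorname*{ess\,sup}_z I(U;X\mid Z=z)\le\theta,$$

which follows from the first and implies the second. Put $I_0=I(V;\varepsilon)=-\frac12\sum_i\log(1-\rho_i^2)$. Let $\mathcal E(\delta)$ be the supremum of $\mathrm{Err}(Q)$ over representations with $\mathcal I(U)\le I_0+\delta$.

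**Theorem 4.5.** *Consider Gaussian data for which (2) is solvable and $r\ge1$. The minimum of $\mathcal I(U)$ is $I_0$, and $\mathcal E(0)=0$ if and only if $r\le2$. For $0<\delta\le1/4$, up to constants depending on the observed law,*

$$\mathcal E(\delta)\asymp\begin{cases}\delta^{1/4}&r=1,\\ \big(\log\frac1\delta\big)^{-1/2}&r=2,\\ 1&r\ge3.\end{cases}$$

This does not imply Theorem 4.2. By (1), $G(\rho)\ge I_0+\log(1+\rho)$. For $r=1$, the relaxed constraint at $\theta=\mathrm{CCE}_{\mathcal{IV}}$ therefore fails to identify the effect, while the entropy constraint identifies it.

The threshold at rank three comes from decision theory. Data processing gives

$$\mathbb E\big[D(P(Y|X,z)\,\|\,Q_X)\mid Z=z\big]\le I(U;X\mid Z=z).$$

The left side is the risk of $Q$ as a predictive distribution for $Y$ given $X$, with $z$ as the unknown parameter. The rule $Q^*$ has constant risk $I_0$, and shrinkage improves on it when $r\ge3$. To deduce non-identification, we must realize a shrinkage rule as the interventional distribution of a model that reproduces the data exactly. Lemma I.1 does this.

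## 5. Related Work

**Entropic Causal Inference** Common entropy has been used to learn graphs (Kocaoglu et al., 2020), and entropy budgets have been used to bound effects (Jiang et al., 2023). Finkelstein et al. (2021) bound latent entropy below by mutual information. Without the term $D_\pi$, Lemma 3.2 reduces to bounds of the kind given by them and by Jiang & Kocaoglu (2024). Jung & Kang (2026) give information-theoretic causal bounds, and Breunig (2026) derives unconfoundedness and instrument exogeneity from a conditional mutual information restriction. We know of no earlier result that determines the causal effect implied by a minimum-entropy confounder in the IV graph.

**Continuous Common Information** Li & El Gamal (2017) proved that log-concave laws have finite common entropy. Lemma 3.4 and the mixture in Appendix G are variants of their dyadic decomposition. Estimates with a constant additive gap, such as (1), do not give Proposition 3.5.

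**Continuous Treatments** Gunsilius (2021) proved Pearl's non-testability conjecture and examined continuity and monotonicity as remedies. Control function methods identify effects by assuming additivity or monotonicity of the true mechanisms (Newey et al., 1999; Imbens & Newey, 2009). Corollary 4.3 reaches their answer from a condition on the confounder.

**Predictive Densities** For Gaussian location families, the best invariant predictive density is minimax (Liang & Barron, 2004). It is admissible in dimensions one and two (see Brown et al., 2008) and inadmissible from dimension three (Komaki, 2001). The threshold for risk functions is therefore known. Our use of diffuse weights follows Blyth (1951), the logarithmic cutoff follows Brown & Hwang (1982), and the risk identity follows Stein (1981). Theorem 4.5 adds the connection to confounding, the exact causal realization, and matching rates.

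## 6. Discussion

For Gaussian data with a scalar outcome or treatment, finite confounder entropy gives Sargan's restrictions, and minimal confounder entropy gives 2SLS.

These are population statements, and the proofs use the unbounded support of the instrument. We make no finite-sample claim. Minimality of the true confounder is also an assumption that the data cannot confirm.

Two questions remain open for the entropy budget. The two rates in Theorem 4.2 do not match. We also do not know whether minimum-entropy confounders identify the effect when $r\ge2$, since Theorem 4.5 settles this only for mutual information.

## References

Blyth, C. R. On minimax statistical decision procedures and their admissibility. *Ann. Math. Statist.*, 1951.

Breunig, C. Unconfoundedness as an information constraint. arXiv:2611.03550, 2026.

Brown, L. D. and Hwang, J. T. A unified admissibility proof. In *Statistical Decision Theory and Related Topics III*, 1982.

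Brown, L. D., George, E. I., and Xu, X. Admissible predictive density estimation. *Ann. Statist.*, 2008.

Finkelstein, N., Zjawin, B., Wolfe, E., Shpitser, I., and Spekkens, R. W. Entropic inequality constraints from e-separation relations in directed acyclic graphs with hidden variables. *UAI*, 2021.

Gross, L. Logarithmic Sobolev inequalities. *Amer. J. Math.*, 1975.

Gunsilius, F. F. Nontestability of instrument validity under continuous treatments. *Biometrika*, 2021. See also arXiv:1806.09517.

Imbens, G. W. and Newey, W. K. Identification and estimation of triangular simultaneous equations models without additivity. *Econometrica*, 2009.

Jiang, Z. and Kocaoglu, M. Conditional common entropy for instrumental variable testing and partial identification. *ICML*, 2024.

Jiang, Z., Wei, L., and Kocaoglu, M. Approximate causal effect identification under weak confounding. *ICML*, 2023.

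Jung, Y. and Kang, B. Information-theoretic causal bounds under unmeasured confounding. arXiv:2601.17160, 2026.

Kocaoglu, M., Shakkottai, S., Dimakis, A. G., Caramanis, C., and Vishwanath, S. Applications of common entropy for causal inference. *NeurIPS*, 2020.

Komaki, F. A shrinkage predictive distribution for multivariate normal observables. *Biometrika*, 2001.

Kumar, G. R., Li, C. T., and El Gamal, A. Exact common information. *ISIT*, 2014.

Li, C. T. and El Gamal, A. Distributed simulation of continuous random variables. *IEEE Trans. Inform. Theory*, 2017.

Liang, F. and Barron, A. Exact minimax strategies for predictive density estimation, data compression, and model selection. *IEEE Trans. Inform. Theory*, 2004.

Newey, W. K., Powell, J. L., and Vella, F. Nonparametric estimation of triangular simultaneous equations models. *Econometrica*, 1999.

Pearl, J. On the testability of causal models with latent and instrumental variables. *UAI*, 1995.

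Sargan, J. D. The estimation of economic relationships using instrumental variables. *Econometrica*, 1958.

Stein, C. Estimation of the mean of a multivariate normal distribution. *Ann. Statist.*, 1981.

Xu, G., Liu, W., and Chen, B. A lossy source coding interpretation of Wyner's common information. *IEEE Trans. Inform. Theory*, 2016.

## A. Proof of Lemma 3.1

Let $P_n=\sum_j q_n(j)\,a_{n,j}\otimes b_{n,j}$ converge weakly to $P$, with $H(q_n)\to\ell<\infty$. Order each $q_n$ decreasingly. Then $q_n(j)\le1/j$, so

$$\sum_{j>J}q_n(j)\le H(q_n)/\log J.$$

Along a subsequence, $q_n$ therefore converges in $\ell^1$ to a probability vector $q$.

If $q(j)>0$, the measures $a_{n,j}\otimes b_{n,j}\le P_n/q_n(j)$ are tight. By a diagonal argument, we may assume that they converge to product laws $a_j\otimes b_j$ for all such $j$. Hence $P=\sum_jq(j)\,a_j\otimes b_j$, and Fatou's lemma gives $H(q)\le\ell$. This proves lower semicontinuity. Taking $P_n=P$ proves attainment. ∎

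## B. Proof of Lemma 3.2

The kernel $K(\cdot\mid x,\cdot)$ maps the laws $P(U)$, $P_\pi(U|x)$ and $P(U|x,z)$ to $Q_x$, $P_\pi(Y|x)$ and $P(Y|x,z)$, respectively. Data processing gives

$$D_\pi\le I_\pi(U;X),\qquad \mathbb E_\pi D\big(P(Y|X,Z)\,\|\,Q_X\big)\le I_\pi(U;X,Z)=I_\pi(U;X|Z).$$

By the chain rule, the second expectation equals $I_\pi(Z;Y|X)+D_\pi$. This proves (4).

For almost every $x$, the variable $U$ separates $Z$ and $Y$ given $X=x$. The integrand in (3) is measurable by Lemma 3.1, and its integral is at most $H_\pi(U|X)$. Adding $D_\pi\le I_\pi(U;X)$ proves (3). ∎

## C. Proof of Theorem 3.3

**Upper bound.** Let $W$ separate $V$ and $\varepsilon$, with $(V,\varepsilon,W)\perp\!\!\!\perp Z$. Use $U=W$ and the kernels $\mathrm{law}(f(z)+V\mid W)$ and $\mathrm{law}(h(x)+\varepsilon\mid W)$. This is a representation with $Q_x=\mathrm{law}(h(x)+\varepsilon)$, which we call *additive*. It shows $\mathrm{CCE}_{\mathcal{IV}}\le \mathrm{CE}(V;\varepsilon)$, without any condition on $f(Z)$.

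**Lower bound.** Take any representation and put $\Lambda_n=[-n,n]^d$. Reweight by $\pi_n$ so that $f(Z)$ is uniform on $\Lambda_{n+\sqrt n}$. Let $A_x$ be the event $\{x-V\in\Lambda_{n+\sqrt n}\}$. Then $X$ has density $P(A_x)/\mathrm{vol}(\Lambda_{n+\sqrt n})$. Given $X=x$, the pair $(V,\varepsilon)$ has its original law conditioned on $A_x$.

For $x\in\Lambda_n$ we have $P(A_x)\ge P(|V|_\infty\le\sqrt n)\to1$. So, uniformly on $\Lambda_n$, the density of $X$ is $(1-o(1))(2n)^{-d}$, and the conditional law of $(V,\varepsilon)$ is within $o(1)$ of the original in total variation.

Given $X=x$, the variable $V$ is a function of $Z$, and $\varepsilon$ is a function of $Y$. Lemma 3.1 gives

$$\liminf_n\inf_{x\in\Lambda_n}\mathrm{CE}_{\pi_n}(Z;Y\mid X=x)\ge\mathrm{CE}(V;\varepsilon).$$

By (3), $H(U)\ge\mathrm{CE}(V;\varepsilon)+\limsup_nD_{\pi_n}$, which proves the formula.

Finally, $P_{\pi_n}(Y|x)$ is within $o(1)$ of $\mathrm{law}(h(x)+\varepsilon)$ uniformly on $\Lambda_n$. The last claim follows from $\limsup_n D_{\pi_n}\le\delta$ and Pinsker's inequality. ∎

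## D. Proof of Lemma 3.4

Let $p_v$ be the density of $\mathcal N(\rho v,\sigma^2)$. For a half-open dyadic interval $I$ of length $2^{-n}$, with $n\ge0$, set $p_I=\inf_{v\in I}p_v$. Put $d_I=p_I-p_{I'}$, where $I'$ is the parent of $I$, and put $d_I=p_I$ when $n=0$. Then $d_I\ge0$ and $\sum_{I\ni v}d_I=p_v$.

Given $S=v$, choose $W=I\ni v$ with probability $\int d_I$, and draw the output from the normalized $d_I$. This makes $W$ a separator.

For $v\in I$,

$$\int(p_v-p_I)\,dy\le\int_I\int|\partial_tp_t(y)|\,dy\,dt\le(\rho/\sigma)|I|.$$

So the level $M$ of $W$ satisfies $P(M>n)\le(\rho/\sigma)2^{-n}$. This bounds $\mathbb EM$, and hence $H(M)$. The variable $W$ is determined by $\lfloor S\rfloor$, $M$, and $M$ binary digits, so $H(W)\le H(\lfloor S\rfloor)+C$. The standard bound $H(\lfloor S\rfloor)\le\frac12\log\big(2\pi e(\mathrm{Var}\lfloor S\rfloor+\frac1{12})\big)$ finishes the proof. ∎

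## E. Proof of Proposition 3.5

Let $S\sim\mathcal N(0,1-s)$. By Lemmas 3.1 and 3.4, some separator $W$ attains $g(s)$. Let $q_w$ be its masses, and put

$$L(v)=\sum_wP(W=w\mid S=v)\log(1/q_w),\qquad\text{so that}\quad \mathbb EL(S)=g(s).$$

**A tail bound.** Fix $t>0$. Let $A=\{L(S)>t\}$ and suppose that $\eta=P(A)>0$. Conditioning on $A$ changes only the law of $S$, and $\mathbb E[S^2|A]\le1/\eta$. Lemma 3.4 gives a separator $W_A$ of the conditioned pair with $H(W_A)\le C+\frac12\log(1/\eta)$.

Use $(1,W_A)$ on $A$ and $(0,W)$ off $A$. Since $A$ depends only on $S$, this is a separator of the original pair. Optimality of $W$ and Gibbs' inequality give

$$\mathbb EL(S)\le H_b(\eta)+\mathbb E[L(S);A^c]+\eta H(W_A).$$

With $H_b(\eta)\le\eta\log(e/\eta)$, it follows that

$$t\eta\le\mathbb E[L(S);A]\le\eta\big(C+\tfrac32\log(1/\eta)\big).$$

Thus $P(L(S)>t)\le e^{-2(t-C)/3}$. In particular, $\mathbb EL(S)^2\le C$ uniformly in $s$.

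**Changing the input.** Apply the kernels of the Markov chain $S\to W\to\rho S+\sigma N$ to a standard normal input $S_0$. The two input laws are equivalent, so this gives a separator of $(S_0,\rho S_0+\sigma N)$. By Gibbs' inequality and Cauchy–Schwarz,

$$G(\rho)\le\mathbb EL(S_0)\le g(s)+\sqrt{\mathbb EL(S)^2}\,\sqrt{\chi^2\big(\mathcal N(0,1)\,\|\,\mathcal N(0,1-s)\big)}.$$

The $\chi^2$ divergence equals $(1-s)/\sqrt{1-2s}-1$, which is at most $s^2$ for $s\le1/4$. ∎

## F. Proof of Theorem 4.1

If $T$ is an independent random vector and $A$ is a matrix, then $Z+AT$ has a density. Its law is therefore a permitted reweighting.

**Unsolvable case.** There is $z_0$ with $\Pi z_0=0$ and $\Gamma z_0\ne0$. Reweight to the law of $Z+Tz_0$ with $T\sim\mathcal N(0,\tau^2)$. This adds $\tau^2(\Gamma z_0)(\Gamma z_0)^\top$ to $\mathrm{Cov}(Y|X)$ and leaves $\mathrm{Cov}(Y|X,Z)$ unchanged. Hence $I_\pi(Z;Y|X)\to\infty$ as $\tau\to\infty$, and (4) gives $H(U)=\infty$.

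**A normal form.** Now let (2) be solvable. The pair $(V,\varepsilon)$ is nondegenerate and independent of $Z$.

If $a^\top\Pi=0$, adding a multiple of $a^\top$ to a row of $B^*$ preserves (2). Minimality of $B^*$ then gives $0=\mathrm{Cov}(a^\top X,\varepsilon)=a^\top\mathrm{Cov}(V,\varepsilon)$. So the columns of $\mathrm{Cov}(V,\varepsilon)$ lie in the range of $\Pi$.

Replace $Y$ by $Y-B^*X$, and then apply invertible linear maps to $X$ and to $Y$. These operations preserve representations, their entropy and information, and $\mathrm{Err}$. By a singular value decomposition we may assume

$$\begin{gathered}X=\Pi Z+V,\qquad Y=\varepsilon,\qquad V\sim\mathcal N(0,I_d),\qquad \varepsilon\sim\gamma:=\mathcal N(0,I_k),\\ \mathrm{Cov}(V_i,\varepsilon_j)=\rho_i\mathbf 1\{i=j\le r\},\qquad \Pi A=[e_1,\dots,e_r]\ \text{ for some matrix }A.\end{gathered}\tag{5}$$

In this form $Q_x^*=\gamma$ and $\Sigma:=\mathrm{Cov}(X)\succeq I_d$. Independent coordinates do not affect common entropy, so

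$$\mathrm{CE}(V;\varepsilon)=\mathrm{CE}(V_{1:r};\varepsilon_{1:r})\le\sum_iG(\rho_i)<\infty.$$

By Lemma 3.1, an additive representation has entropy $\mathrm{CE}(V;\varepsilon)$.

**Lower bound.** The case $r=0$ is trivial. Otherwise, reweight to the law of $Z+AT$ with $T\sim\mathcal N(0,\tau^2I_r)$. Then $X$ has covariance $\Sigma_\tau=\Sigma+\tau^2\sum_{i\le r}e_ie_i^\top$, and

$$\mathrm{Cov}_\pi(V_{1:r}\mid X)=I_r-(\Sigma_\tau^{-1})_{1:r,1:r},\qquad(\Sigma_\tau^{-1})_{1:r,1:r}\preceq\frac{I_r}{1+\tau^2}. \tag{6}$$

Given $X=x$, the vector $V$ is a function of $Z$. Also, $\varepsilon$ is a fixed linear image of $V_{1:r}$ plus noise independent of $(Z,V)$. The conditional law of $(V_{1:r},\varepsilon)$ is thus a translate of a centered Gaussian that does not depend on $x$. By (6), this Gaussian converges to the unconditional law as $\tau\to\infty$. Common entropy is translation invariant, so (3) and Lemma 3.1 give $H(U)\ge\mathrm{CE}(V;\varepsilon)$. ∎

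## G. Proof of Theorem 4.2 and Corollary 4.3

Work in the form (5), and let $m$ be the density of $X$ under $P_\pi$. The law of $\varepsilon$ is $\gamma$ under every reweighting. The triangle inequality through $P_\pi(Y|x)$ and Pinsker's inequality give

$$\int\mathrm{TV}(Q_x,\gamma)^2\,m(x)\,dx\le D_\pi+I_\pi(X;\varepsilon). \tag{7}$$

**Part 1.** Since $\mathrm{Err}\le1$, we may assume $\delta\le1/4$. If $r=0$, then $X\perp\!\!\!\perp\varepsilon$, and (3) and (7) with $\pi=P_Z$ give $\mathrm{Err}^2\le\delta$.

Let $r=1$. Use the reweighting in (6), with $\kappa=1+\tau^2\ge4$ and $s=(\Sigma_\tau^{-1})_{11}\le1/\kappa$. Given $X=x$, the variable $V_1$ is a function of $Z$ and is Gaussian with variance $1-s$. Moreover, $\varepsilon_1=\rho V_1+\sigma N$ with $N$ independent of $(Z,V)$. By translation invariance and Proposition 3.5,

$$\mathrm{CE}_\pi(Z;Y\mid X=x)\ge g(s)\ge G(\rho)-C/\kappa .$$

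Hence (3) gives $D_\pi\le\delta+C/\kappa$. We also have $I_\pi(X;\varepsilon)=-\frac12\log(1-\rho^2s)\le1/\kappa$.

Since $\Sigma_\tau\succeq\Sigma\succeq I_d$,

$$\frac{\mu(x)}{m(x)}\le\sqrt{\frac{\det\Sigma_\tau}{\det\Sigma}}=\sqrt{1+\tau^2(\Sigma^{-1})_{11}}\le\sqrt\kappa .$$

Substituting into (7), we obtain

$$\mathrm{Err}(Q)^2\le\sqrt\kappa\,(\delta+C/\kappa)\qquad\text{for every }\kappa\ge4.$$

Take $\kappa=1/\delta$ if $\delta>0$, and let $\kappa\to\infty$ if $\delta=0$.

**Part 2.** Let $\varphi$ be the density of $(V_1,\varepsilon_1)$. Telescoping its infima over dyadic squares, as in Appendix D, writes it as a mixture of uniform laws on squares $W=I\times J$. The levels above $n$ have total mass at most

$$\sqrt2\,2^{-n}\int\sup_{|t'-t|\le2}|\nabla\varphi(t')|\,dt=O(2^{-n}).$$

The unit square containing $(V_1,\varepsilon_1)$ has finite entropy, so $H(W)\le C$ as before.

Take the additive representation with this separator, and put $\beta=\lfloor2X_1/|I|\rfloor\bmod2$. Given $(W,Z)$, the variable $X_1$ is uniform on an interval of length $|I|$, so $\beta$ is a fair bit. Hence $U'=(W,\beta)$ is independent of $Z$ and is again a confounder.

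For each $x$, the states with $\beta\ne\lfloor2x_1/|I|\rfloor\bmod2$ have total probability $1/2$ and never receive treatment $x$. Redefine their outcome at $x$ to be $0$. The observed law is unchanged, and $Q'_x$ is the equal mixture of $\gamma$ and the point mass at $0$.

Now use this representation with probability $\alpha$ and an optimal additive one otherwise, recording the choice in $U$. Then $H(U)\le G(\rho)+H_b(\alpha)+C\alpha$ and $\mathrm{TV}(Q_x,\gamma)=\alpha/2$. Choose $\alpha=c\,\delta/\log(1/\delta)$ with $c$ small. ∎

**Corollary 4.3.** By Theorem 3.3, a minimum-entropy representation has $H(U)=\mathrm{CE}(V;\varepsilon)$. Reweight so that $f(Z)$ is standard normal. The same $U$ is then a confounder for the Gaussian data $(f(Z),X,Y-h(X))$, for which $\Pi=I_d$ and $B^*=0$. It has minimum entropy by Theorem 4.1, so Theorem 4.2 applies. ∎

## H. Proof of Proposition 4.4

A product law that avoids $(1,0)$ is supported on $\{V=0\}$ or on $\{\varepsilon=1\}$. Each state of a separator therefore has probability at most $2/3$, and the separator has entropy at least $H_b(1/3)$. The choice $W=V$ attains this value. By Theorem 3.3, $\mathrm{CCE}_{\mathcal{IV}}=H_b(1/3)$. The additive representation has $Q_x(\{1\})=2/3$.

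For the second representation, let $U\in\{0,1\}$ with $P(U=1)=1/3$.

- If $U=1$, set $X=Z+\mathbf 1\{Z<0\}$ and $Y=\mathbf 1\{X<1\}$.
- If $U=0$, set $X=Z$ when $Z<0$, and otherwise choose $X$ uniformly from $\{Z,Z+1\}$. Let $Y$ be a fair bit when $X<0$, and let $Y=\mathbf 1\{X\ge1\}$ otherwise.

The table lists the values of $(X-Z,Y)$. Each has probability $1/3$ given $Z$.

| | $U=1$ | $U=0$ |
|---|---|---|
| $Z<0$ | $(1,1)$ | $(0,0),\ (0,1)$ |
| $0\le Z<1$ | $(0,1)$ | $(0,0),\ (1,1)$ |
| $Z\ge1$ | $(0,0)$ | $(0,1),\ (1,1)$ |

So the observed law is correct. For $x\in[0,1)$ the outcome equals $U$, and $Q_x(\{1\})=1/3$. ∎

## I. Proof of Theorem 4.5

Work in the form (5). The additive representation with $U=\varepsilon$ has $\mathcal I(U)=I_0$.

### I.1. Upper Bounds

Let $u:\mathbb R^r\to[0,1]$ be Lipschitz, compactly supported, and equal to $1$ on the unit ball. Write $\|\cdot\|$ for the $L^2$ norm. Reweight to the law of $Z+AT$, where $T$ has density $u^2/\|u\|^2$.

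We have $I_\pi(\varepsilon;X,Z)=I_0$, so $I_\pi(Z;Y|X)=I_0-I_\pi(X;\varepsilon)$. By (4),

$$0\le D_\pi\le\mathcal I(U)-I_0+I_\pi(X;\varepsilon). \tag{8}$$

The treatment is a function of $V_{1:r}+T$ and of variables independent of $(V_{1:r},T,\varepsilon)$. Gross's inequality states that $\mathrm{Ent}_{\gamma_r}(F^2)\le2\int|\nabla F|^2d\gamma_r$ for the standard Gaussian measure $\gamma_r$ (Gross, 1975). Together with data processing, it gives

$$I_\pi(X;\varepsilon)\le I(V_{1:r}+T;V_{1:r})=\frac1{\|u\|^2}\int\mathrm{Ent}_{\gamma_r}\big(u(t-\cdot)^2\big)\,dt\le\frac{2\|\nabla u\|^2}{\|u\|^2}. \tag{9}$$

Dilating $u$ makes the right side arbitrarily small. Hence $\mathcal I(U)\ge I_0$.

For $t\in\mathbb R^r\times\{0\}$ with $|t|\le1$, the bound $\Sigma\succeq I_d$ gives $\mu(x-t)+\mu(x+t)\ge2e^{-1/2}\mu(x)$. Integrating over this ball shows $m\ge c\mu/\|u\|^2$. Combining (7), (8) and (9),

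$$\mathcal E(\delta)^2\le C\big(\delta\|u\|^2+\|\nabla u\|^2\big).$$

For $r=1$, let $u$ decrease linearly to zero on $1\le|t|\le1+\delta^{-1/2}$. The bound is $O(\sqrt\delta)$.

For $r=2$, let $u(t)=1-\log|t|/\log R$ on $1\le|t|\le R=\delta^{-1/4}$, and zero beyond. The bound is $O(\delta R^2+1/\log R)=O(1/\log(1/\delta))$.

In both cases $\mathcal E(0)=0$ follows by monotonicity. For $r\ge3$, use $\mathcal E\le1$.

### I.2. An Exact Realization

For a bounded Lipschitz map $b:\mathbb R^d\to\mathbb R^k$ and $a\in\mathbb R^d$, define

$$\mathcal R_b(a)=\mathbb E\big[\tfrac12|b(a+V)|^2-b(a+V)\cdot\varepsilon\big].$$

**Lemma I.1.** *For every $\eta>0$ there is a representation with $Q_x=\mathcal N(b(x),I_k)$ such that, for all $z$,*

$$I(U;X\mid Z=z)\le I_0+\mathcal R_b(\Pi z)+\frac{\eta}{1+|\Pi z|^2}.$$

*Proof.* **The outcome.** Fix a small $\lambda\in(0,1]$. Partition $\mathbb R^d$ into countably many cubes $\Omega$, each of diameter at most $\lambda\inf_{x\in\Omega}(1+|x|^2)^{-1}$. Cut each cube into two halves of equal volume, labelled $0$ and $1$. Let $A_i$ be the union of the halves labelled $i$.

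Let $\mathbb T=(\mathbb R/\mathbb Z)^k$. Choose a measurable $\psi:\mathbb R^d\to\mathbb T$ that maps the uniform law on each half-cube to the uniform law on $\mathbb T$. Choose a measurable $F:\mathbb T\to\mathbb R^k$ that maps the uniform law to $\gamma$. Let $U=(U_0,U_1)$ be uniform on $\mathbb T^2$, and define the outcome at $x\in A_i$ by

$$Y_x=b(x)+e(x,U),\qquad e(x,U)=F(U_i+\psi(x)).$$

For fixed $x$, the variable $e(x,U)$ has law $\gamma$, so $Q_x=\mathcal N(b(x),I_k)$. It also has law $\gamma$ when $U$ is fixed and $x$ is uniform on a half-cube.

**An approximate treatment density.** Write $\phi$ for the density of $(V,\varepsilon)$, $\phi_V$ for that of $V$, and $\gamma(\cdot)$ for that of $\varepsilon$. Put $a=\Pi z$. The required density of $(X,Y-b(X))$ given $Z=z$ is

$$p_a(x,e)=\phi(x-a,\,b(x)+e).$$

Set

$$w(x,U)=\frac{p_a(x,e(x,U))}{\gamma(e(x,U))},\qquad N_i=\int_{A_i}w(x,U)\,dx,\qquad\Delta_i=N_i-\mathbb EN_i.$$

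For fixed $a$, the variable $N_i$ depends only on $U_i$, and $\mathbb EN_0+\mathbb EN_1=1$.

Let $M_+=\sum_\Omega\mathrm{vol}(\Omega)\int\sup_{x\in\Omega}p_a(x,e)\,de$, and define $M_-$ with the infimum. Then $M_-\le1\le M_+$. Since $e(\cdot,U)$ has law $\gamma$ on every half-cube, we have $M_-/2\le N_i\le M_+/2$ for every value of $U$.

The map $b$ is bounded and Lipschitz, and $\nabla\phi$ has Gaussian decay. So the oscillation of $p_a(\cdot,e)$ on $\Omega$ is at most $C\operatorname{diam}(\Omega)\exp(-c|x-a|^2-c|e|^2)$, for every $x\in\Omega$. Using $1+|a|^2\le2(1+|x|^2)(1+|x-a|^2)$, we get

$$\nu:=M_+-M_-\le C\lambda\int\frac{\exp(-c|x-a|^2)}{1+|x|^2}\,dx\le\frac{C\lambda}{1+|a|^2}.$$

The constants do not depend on $a$ or $\lambda$. Choose $\lambda$ so that $2\nu\le\min(1,\eta)/(1+|a|^2)$ for all $a$. Then $N_i\ge1/4$ and $|\Delta_i|\le\nu/2$, so $|\Delta_{1-i}/N_i|\le2\nu\le1$.

**The correction.** Define

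$$p(x\mid z,U)=w(x,U)\Big(1-\frac{\Delta_{1-i}}{N_i}\Big),\qquad x\in A_i.$$

This is nonnegative, and its integral is $N_0+N_1-\Delta_1-\Delta_0=1$.

For $x\in A_i$, the quantities $e(x,U)$, $w(x,U)$ and $N_i$ depend only on $U_i$. The variable $\Delta_{1-i}$ is independent of $U_i$ and has mean zero. Hence, for every bounded measurable $\Phi$,

$$\mathbb E\int\Phi(x,e(x,U))\,p(x\mid z,U)\,dx=\mathbb E\int\Phi(x,e(x,U))\,w(x,U)\,dx=\iint\Phi\,p_a\,dx\,de .$$

The observed law is therefore reproduced exactly. Finally,

$$I(U;X\mid Z=z)=\mathbb E\log\frac{p(X\mid z,U)}{\phi_V(X-a)}\le\mathbb E\log\frac{\phi(V,\varepsilon)}{\phi_V(V)\,\gamma(\varepsilon-b(a+V))}+2\nu=I_0+\mathcal R_b(a)+2\nu.\qquad∎$$

### I.3. Lower Bounds

Put $\xi=(x_1/\rho_1,\dots,x_r/\rho_r)$ and $t=|\xi|$. Suppose $b$ depends only on $\xi$ and takes values in $\mathbb R^r\times\{0\}$. Since $\mathbb E[\varepsilon_i|V]=\rho_iV_i$ for $i\le r$, Gaussian integration by parts gives

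$$\mathcal R_b(a)=\mathbb E\,(\mathcal Sb)(a+V),\qquad\mathcal Sb:=\tfrac12|b|^2-\operatorname{div}_\xi b.$$

**Rank at least three.** Take $b=\xi/(1+t^2)$. Then

$$\mathcal Sb=\frac{t^2/2-r-(r-2)t^2}{(1+t^2)^2}\le-\frac1{2(1+t^2)}.$$

Jensen's inequality gives $\mathcal R_b(a)\le-c/(1+|a|^2)$. Lemma I.1 with $\eta=c$ yields a representation with $\mathcal I(U)\le I_0$ and $Q_x\ne\gamma$ for almost every $x$. So $\mathcal E(\delta)\ge\mathcal E(0)>0$.

**Ranks one and two.** We first construct a Lipschitz $b_0$ with $|b_0|\le1$ and

$$\mathcal Sb_0\le\delta/2-\alpha\,\mathbf 1\{t<1\}\quad\text{almost everywhere}. \tag{10}$$

For $r=1$, take $\alpha=\sqrt\delta$ and $b_0=\alpha\max(-1,\min(\xi,1))$.

For $r=2$, take $R=\delta^{-1/2}$, $\alpha=(1+\frac12\log R)^{-1}$ and $b_0=\zeta(t)\,\xi/t^2$, where

$$\zeta(t)=\begin{cases}\alpha t^2&t\le1,\\ (\alpha^{-1}-\frac12\log t)^{-1}&1\le t\le R,\\ 1&t\ge R.\end{cases}$$

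Here $\mathcal Sb_0=\zeta^2/(2t^2)-\zeta'/t$. On the three ranges it is at most $-\alpha$, equal to $0$, and at most $\delta/2$, respectively. This proves (10).

Fix a nonzero smooth $\chi:\mathbb R^d\to[0,1]$, independent of $\delta$, with compact support in $\{t<1\}$. Let

$$b=b_0+\sqrt\alpha\,\chi(x)\sin(\omega x_1)\,e_1.$$

With $X=a+V$,

$$\mathcal R_b(a)-\mathcal R_{b_0}(a)=\frac\alpha2\,\mathbb E\big[\chi(X)^2\sin^2(\omega X_1)\big]+\sqrt\alpha\,\mathbb E\big[\chi(X)\sin(\omega X_1)\big(b_{0,1}(X)-\rho_1V_1\big)\big].$$

The first term is absorbed by the negative term in (10). The second integrates $\sin(\omega x_1)$ against a function with fixed compact support and a Lipschitz constant bounded uniformly in $a$. Integration by parts shows that it is $O(1/\omega)$ uniformly in $a$.

For large $\omega$ we thus have $\mathcal R_b\le3\delta/4$ everywhere. Lemma I.1 with $\eta=\delta/4$ gives a representation with $\mathcal I(U)\le I_0+\delta$.

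Since $|b|\le2$, we have $\mathrm{TV}(\mathcal N(b(x),I_k),\gamma)\ge c|b(x)|$. By the Riemann–Lebesgue lemma,

$$\lim_{\omega\to\infty}\int|b|^2\mu=\int|b_0|^2\mu+\frac\alpha2\int\chi^2\mu\ge c\,\alpha .$$

Hence $\mathcal E(\delta)^2\ge c\,\alpha$. This is of order $\sqrt\delta$ for $r=1$ and $1/\log(1/\delta)$ for $r=2$. ∎
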